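# The Ring Star Problem: Integrality Gaps and the Limits of Local Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ring Star Problem asks for a cycle through a root, and an assignment of the remaining vertices to the cycle, of least total cost. This article studies the linear relaxation of Labbé, Laporte, Rodríguez Martín, and Salazar González when ring and assignment costs are multiples of one metric, with an arbitrary ratio between the two. We show that the worst-case integrality gap is at least 1.5149, and at least 1.5996 if fixed hub costs are allowed. Both bounds persist when the relaxation is strengthened by every valid inequality for the cycle polytope, every valid inequality in the assignment variables, and every valid inequality that links the two through a bounded number of assigned vertices or a bounded number of cuts. Without hub costs, we also determine the asymptotic price of a nearly optimal assignment. A guarantee with factor $1+\varepsilon$ on the fractional assignment cost requires a factor of at least $1/\varepsilon-1$ on the fractional ring cost, even with all these inequalities. The factor $(1+o(1))/\varepsilon$ is attained without them.

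**Keywords:** ring star; integrality gap; valid inequalities; randomized rounding

## 1. INTRODUCTION

Many networks have two layers: a few hubs lie on a ring, and every other user is linked directly to a hub. Designing such a network combines a routing problem with a location problem. Exact algorithms accordingly draw their cutting planes from the polyhedra of these two problems and add some inequalities that link them. It is natural to ask how good a bound this approach can produce.

The *Ring Star Problem* (RSP) is defined on a set $V$ of $n\ge5$ vertices with a root $v_1$. A *ring* is a simple cycle containing $v_1$ and at least two other vertices. A solution consists of a ring and an assignment of every vertex to a ring vertex, ring vertices being assigned to themselves. An edge $ij$ of the ring costs $c_{ij}$, and assigning $i$ to $j$ costs $d_{ij}$. We call an instance *metric* if

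$$c_{ij}=M\,l_{ij}\quad\text{and}\quad d_{ij}=l_{ij}$$

for a metric $l$ and a ratio $M>0$. In a metric instance *with hub costs*, the values $d_{ii}\ge0$ are arbitrary.

Labbé et al. [12] formulated the RSP, derived several families of facets, and developed a branch-and-cut algorithm. Up to rounding, their test instances have one of the two forms above. Their root bounds were typically within 0.5% of the optimum, and they attributed the difficulty of instances with small rings to the location part of the relaxation. Other formulations were given by Kedad-Sidhoum and Nguyen [11] and by Simonetti et al. [14]. Chen et al. [2], building on Eisenbrand et al. [3], obtained a randomized 3-approximation algorithm for metric instances with $M\ge1$. For the variant in which the hubs are joined by a tree, constant upper bounds on the integrality gap are due to Gupta et al. [8] and to Swamy and Kumar [15], and a hardness factor of 1.278 to Grandoni and Rothvoß [6].

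The best lower bounds that we know for the metric RSP relaxation come from special cases. The Traveling Salesman Problem (TSP) gives $4/3$. With hub costs, the facility location instances of Guha and Khuller [7] give $1.463\ldots$. Neither special case can give more than $3/2$, by results of Wolsey [16] and of Hajiaghayi et al. [9]. In facility location, moreover, a factor $1+\varepsilon$ on the fractional assignment cost can be obtained, for small $\varepsilon$, with a factor of only $\ln(2/\varepsilon)$ on the opening cost (Byrka and Aardal [1]).

Our aim is to show that the RSP behaves worse than either of its components, and that the cause lies in the link between them. We define relaxations $R_0\supseteq R_1\supseteq\cdots$, where $R_2$ already satisfies all inequalities of [12] and complete descriptions of both components. For every fixed $q$, we prove the following:

- The integrality gap of $R_q$ on metric instances lies between $1.5149$ and $7/2$. With hub costs, it is at least $1.5996$.
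- On metric instances, the best factor on the ring cost that is compatible with a factor $1+\varepsilon$ on the assignment cost is $1/\varepsilon+O(\varepsilon^{-3/4})$. The leading term does not depend on $q$.

The lower bounds use large non-Euclidean instances and large ratios $M$. We start from a sparse version of the Guha–Khuller set system and replace each facility by a hypercube. Each client measures the cube by its own height function. For any few clients there are many paths along which all their heights change steadily. Along any one path, however, the height of a typical client changes only like a random walk. The underlying weakness, that each client may decompose the same fractional network into paths in its own way, is familiar from the Group Steiner Problem (Halperin et al. [10]). Here it must be produced within a single metric, in which assignment arcs also serve as shortcuts for the ring.

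Section 2 defines the relaxations. Section 3 constructs the instances and a fractional point, and Section 4 derives the lower bounds. A rounding algorithm is analyzed in Section 5, and Section 6 concludes.

## 2. MATHEMATICAL MODEL

Let $x_e$ indicate that edge $e$ is on the ring, and let $y_{ij}$ indicate that $i$ is assigned to $j$. Denote by $P$ the convex hull of the solutions and by $\mathrm{OPT}$ the minimum of $cx+dy$ over $P$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and put $y_i(S):=\sum_{j\in S}y_{ij}$. The basic relaxation $R_0$ of [12] consists of the nonnegative vectors with $y_{v_1v_1}=1$ and

$$x(\delta(i))=2y_{ii}\qquad\text{for all } i\in V,\tag{1}$$

$$y_i(V)=1\qquad\text{for all } i\in V,\tag{2}$$

$$x(\delta(S))\ge2y_i(S)\qquad\text{for all } i\in S\subseteq V\setminus\{v_1\},\tag{3}$$

$$x_{v_1i}\le y_{ii}\qquad\text{for all } i\ne v_1.\tag{4}$$

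Labbé et al. add the 2-matching inequalities, which involve only $x$ and the loops $y_{ii}$. For distinct $i,j,u\in S\subseteq V\setminus\{v_1\}$, they also add

$$y_{ij}+y_{ju}+y_{ui}\le1,\qquad x(\delta(S))\ge2(y_{ij}+y_{ju}+y_{ui}).\tag{5}$$

We allow a much larger family. An inequality $\alpha x+\beta y\ge\alpha_0$ that is valid for $P$ has *order at most $q$* if one of the following holds:

(a) There is a set $I$ of at most $q$ vertices such that $\beta_{ij}=0$ whenever $i\notin I$ and $j\ne i$. The vector $\alpha$ and the loop coefficients are arbitrary.

(b) The vector $\alpha$ is nonnegative, satisfies the triangle inequality, and vanishes inside each class of some partition of $V$ into at most $q$ classes. The vector $\beta$ is arbitrary.

For $q\ge1$, let $R_q$ be the set of points of $R_0$ that satisfy all valid inequalities of order at most $q$. Clearly $R_n=P$.

Every valid inequality in $x$ and the loops has order at most one. So does every valid inequality in $y$ alone, including all those of the stable set relaxation considered in [12]. If $\alpha x$ is a nonnegative combination of $s$ cuts, the order is at most $2^s$, whatever $\beta$ may be. In particular, $R_2$ satisfies (5).

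The *integrality gap* of $R_q$ on a class of instances is the supremum of $\mathrm{OPT}/(cx+dy)$ over these instances and over $(x,y)\in R_q$. To treat the two costs separately, let $\Gamma_q(\varepsilon)$ be the infimum of the numbers $\gamma$ such that

$$\mathrm{OPT}\le\gamma\,cx+(1+\varepsilon)\,dy\tag{6}$$

for all metric instances and all $(x,y)\in R_q$.

## 3. POLYHEDRAL ANALYSIS

Fix $q\ge1$. Let $k$ be a large integer, and put

$$Q:=2^q,\qquad r:=k^3,\qquad p:=k^4,\qquad K:=\{1,\dots,k^2\}.$$

In Sections 3 and 4, $o(1)$ refers to $k\to\infty$ and is uniform in the parameters $m$ and $w$ introduced below. We need two lemmas, whose proofs are in the Appendix.

**Lemma 3.1.** *For large $k$, there is a family $\mathcal A$ of $k^4$ subsets of $K$, each of size $k$, such that*

*(i) any two members share at most $\sqrt k$ elements, and*

*(ii) for every $B\subseteq K$, the proportion of members disjoint from $B$ is at least $e^{-|B|/k}-o(1)$, uniformly in $B$.*

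Let $m$ be a power of two, and let $J$ be the vector space over $\mathbb F_2$ with $m$ elements. The *cube* is $\{0,1\}^J$ with its usual edges. Each $\omega\in J$ defines a height function

$$f_\omega(u):=\sum_{j\in J}(-1)^{\omega\cdot j}u_j .$$

If $u$ and $v$ are at Hamming distance $h$, then

$$|f_\omega(u)-f_\omega(v)|\le h,\qquad \frac1m\sum_{\omega\in J}\bigl(f_\omega(u)-f_\omega(v)\bigr)^2=h,\tag{7}$$

the second relation following from the orthogonality of characters. For $\Omega\subseteq J$, call a path in the cube *$\Omega$-straight* if it has $p$ vertices and every $f_\omega$ with $\omega\in\Omega$ takes all residues modulo $p$ on it.

**Lemma 3.2.** *If $m$ is large enough in terms of $k$ and $q$, there are nonnegative numbers $\xi_e,\zeta_u,\nu_u$ with the following properties. For every $\Omega\subseteq J$ with $|\Omega|\le Q$, there is a random oriented simple path $\pi_\Omega$ in the cube, with between $1$ and $p$ vertices, such that*

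*(i) $\pi_\Omega$ contains edge $e$ with probability $\xi_e$, starts at $u$ with probability $\zeta_u$, and ends at $u$ with probability $\zeta_u$, and*

*(ii) with probability at least $\nu_u$, the path $\pi_\Omega$ is $\Omega$-straight and contains $u$.*

*Moreover, for every $\omega\in J$ and every residue $a$ modulo $p$,*

$$\sum_{u:\,f_\omega(u)\equiv a}\nu_u\ge1-1/k.\tag{8}$$

The essential feature is that the probabilities in (i) do not depend on $\Omega$. From now on, $m$ is as in this lemma.

### The Instances

There are three kinds of vertices:

- The *spacers* are $o_1=v_1,o_2,\dots,o_{k^2}$, with indices taken cyclically.
- The *sites* are the vertices of $k^2$ copies of the cube, indexed by $K$. They form the set $F$.
- The *clients* are $w$ copies of each triple $(A,\omega,a)\in\mathcal A\times J\times\mathbb Z_p$. Their number is denoted by $N$, and $w$ is large enough that $N\ge k|F|$.

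Two spacers are at distance $1$. The distance between two sites of one cube is the minimum of $2r$ and their Hamming distance. All other pairs of nonclients are at distance $2r$, and so are all pairs of clients.

Write $\|b\|$ for the distance from $b$ to the nearest multiple of $p$. For a client $i=(A,\omega,a)$ and a nonclient $u$, put $l_{iu}:=r+h_i(u)$, where

$$h_i(u):=\begin{cases}\min\{2r,\|f_\omega(u)-a\|\}&\text{if $u$ lies in a cube with index in $A$,}\\ 2r&\text{otherwise.}\end{cases}$$

The nonclients form a metric space of diameter $2r$, on which each $h_i$ is 1-Lipschitz with values in $[0,2r]$. These facts give all triangle inequalities that involve clients. Hence $l$ is a metric.

### The Fractional Point

Take any $\Omega$ with $|\Omega|\le Q$, and any random set $Y\subseteq K$ that contains each index with probability $1/k$. Draw $\pi_\Omega$ independently of $Y$. Start from the ring $o_1,\dots,o_{k^2}$. For each $t\in Y$, insert between $o_t$ and $o_{t+1}$ the copy of $\pi_\Omega$ in cube $t$.

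By Lemma 3.2(i), the expected incidence vector $x^*$ of this ring depends neither on $\Omega$ nor on the choice of $Y$. Put $y^*_{uu}:=x^*(\delta(u))/2$ for all $u\in V$.

For a client $i=(A,\omega,a)$, let $N_i$ be the set of sites $u$, in the cubes indexed by $A$, for which $f_\omega(u)-a$ is congruent to one of $0,\dots,k-1$ modulo $p$. Put

$$k':=k+\lceil Q^2\sqrt k\,\rceil,\qquad \eta_k:=q/\sqrt k+e^{-\sqrt k/2}.$$

Let $z_{iu}:=\nu_u/(kk')$ for $u\in N_i$, and $z_{iu}:=0$ for the other sites. Define $y^*_{iu}:=(1-\eta_k)z_{iu}$ for clients $i$ and sites $u$. Finally, assign to the root whatever part of each site or client remains unassigned. This part is nonnegative, since Lemma 3.3 below gives $z_i(F)\le1$.

By (8), and because $y^*_{uu}\ge\nu_u/k$ for every site $u$,

$$z_i(F)\ge1-o(1),\qquad y^*_{uu}\ge k\,z_{iu}.\tag{9}$$

The sites of $N_i$ are within distance $r+k$ of $i$. Therefore,

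$$lx^*\le k^2+k(p+4r)=(1+o(1))kp,\tag{10}$$

$$dy^*\le N\bigl(r+k+3r\cdot o(1)\bigr)+2r|F|=(1+o(1))rN.\tag{11}$$

**Lemma 3.3.** *For every set $I$ of at most $Q$ clients, there is a random ring with expected incidence vector $x^*$ that meets $B$ with probability at least $z_i(B)$, for all $i\in I$ and $B\subseteq F$.*

**Proof.** Let $\Omega$ consist of the vectors $\omega$ of the clients in $I$, and consider the distinct sets $A$ of these clients. By Lemma 3.1(i), at most $Q^2\sqrt k$ indices belong to two or more of these sets. Give each such index its own color. Color the remaining indices of each set injectively from a common stock of $k$ further colors. This uses a palette of $k'$ colors, and none of the sets repeats a color.

Choose a color uniformly, and let $Y_0$ be the set of indices that have it. Each index belongs to $Y_0$ with probability at most $1/k$. Hence $Y_0$ can be enlarged at random to a set $Y$ that contains each index with probability exactly $1/k$. Build the ring from $Y$ and $\pi_\Omega$.

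Consider $i=(A,\omega,a)\in I$. If $A\cap Y_0=\{t\}$ and $\pi_\Omega$ is $\Omega$-straight, the ring contains exactly $k$ sites of $N_i$ in cube $t$. In this case, pick one of them uniformly. At most one site is picked, and each $u\in N_i$ is picked with probability at least $\nu_u/(kk')$. Summing over $u\in B$ proves the claim. ∎

**Proposition 3.1.** *For large $k$, the point $(x^*,y^*)$ belongs to $R_q$.*

**Proof.** We use the following observation. Suppose that a random ring meets every $B\subseteq F$ with probability at least $y_i^*(B)$. Then client $i$ can be assigned to the ring at random so that its expected assignment vector is $y^*_i$. To see this, regard the probabilities of the rings as supplies and the numbers $y^*_{iu}$, $u\in F$, as demands, and let a ring supply the sites that it contains. The hypothesis is exactly the condition of the supply–demand theorem [4] for meeting all demands. Unused supply goes to the root.

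*Type (a).* Apply Lemma 3.3 to the clients in $I$, and assign these clients by the observation. Assign all other vertices off the ring to the root. The expectation of this solution agrees with $(x^*,y^*)$ on $x$, on the loops, and on the arcs leaving $I$. Hence $(x^*,y^*)$ satisfies the inequality. This case also covers the constraints of $R_0$.

*Type (b).* It suffices to find a random solution with $\mathbb E\,y=y^*$ and $\mathbb E\,\alpha x\le\alpha x^*$. Let $F_1,\dots,F_q$ be the intersections of the classes with $F$. For each union $U$ of these sets, choose a client that maximizes $z_i(U)$. Lemma 3.3, applied to these at most $Q$ clients, gives a random ring $\mathcal C$ with

$$\Pr[\mathcal C\text{ meets }U]\ge z_i(U)\quad\text{for all such $U$ and all clients } i.\tag{12}$$

Put $\sigma_g:=\Pr[\mathcal C\text{ meets }F_g]$, so that $\sigma_g\ge y^*_{uu}$ for $u\in F_g$. Classes with $\sigma_g=0$ may be ignored. Given $\mathcal C$, form a set $O$ as follows. For each $F_g$ met by $\mathcal C$, include each $u\in F_g$ independently with probability $y^*_{uu}/\sigma_g$. Then $\Pr[u\in O]=y^*_{uu}$.

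Insert each vertex of $O$ that is not on $\mathcal C$ next to a ring vertex of its class, and then shortcut the sites outside $O$. Neither operation increases $\alpha x$. The new ring visits exactly the spacers and $O$. Assign the other sites to the root. By the observation, it remains to prove that

$$\Pr[O\cap B\ne\emptyset]\ge(1-\eta_k)\,b,\qquad\text{where } b:=z_i(B),\tag{13}$$

for every client $i$ and every $B\subseteq F$.

Assume that $b>0$, and put $b_g:=z_i(B\cap F_g)$. Given any $\mathcal C$ that meets $F_g$, the set $O$ meets $B\cap F_g$ with probability at least $1-\exp(-kb_g/\sigma_g)$, by (9). Call $g$ *large* if $b_g\ge b/\sqrt k$.

Suppose first that some large $g$ has $\sigma_g\ge2b$. The function $\sigma\mapsto\sigma(1-e^{-kb_g/\sigma})$ is increasing. The probability in (13) is therefore at least $2b(1-e^{-\sqrt k/2})$, which suffices.

Otherwise, every large $g$ has $kb_g/\sigma_g\ge\sqrt k/2$. By (12), $\mathcal C$ meets some $F_g$ with $g$ large with probability at least $(1-q/\sqrt k)b$. The probability in (13) is then at least $(1-q/\sqrt k)(1-e^{-\sqrt k/2})b\ge(1-\eta_k)b$. ∎

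## 4. LOWER BOUNDS

We now show that no ring serves the clients as well as $x^*$ does at a comparable length. For $\kappa\in\{1,2\}$ and $\gamma>0$, define the decreasing convex function

$$\varphi_\kappa(\gamma):=\int_0^\kappa e^{-\gamma s}\,ds=\frac{1-e^{-\kappa\gamma}}{\gamma}.$$

**Lemma 4.1.** *Fix $\bar\gamma>0$. In the instances of Section 3, every solution whose ring has $l$-length $\gamma kp$, with $\gamma\le\bar\gamma$, has assignment cost at least $(1+\varphi_1(\gamma)-o(1))rN$. If the ring contains no client, $\varphi_1$ can be replaced by $\varphi_2$. The error term is uniform over these solutions.*

**Proof.** Traverse the ring from the root, and call the length traveled up to a vertex its *position*. Divide the sites on the ring into *pieces*. The first site starts a piece. A later site starts a new piece if its position exceeds that of the start of the current piece by at least $2r$. Since the first site has position at least $2r$, there are at most $\gamma kp/(2r)$ pieces.

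Two sites of one piece are at distance less than $2r$. They therefore lie in one cube, and their Hamming distance is at most the difference of their positions.

Consider a piece starting at $u_0$, and let $\Delta(\omega)$ be the maximum of $|f_\omega(u)-f_\omega(u_0)|$ over its sites. Cover the positions of the piece by $2k$ intervals of length $k^2$, and mark one site of the piece in each interval that contains one. By the first part of (7),

$$\Delta(\omega)\le k^2+\Bigl(\sum_{u\text{ marked}}\bigl(f_\omega(u)-f_\omega(u_0)\bigr)^2\Bigr)^{1/2}.$$

For uniform $\omega$, the second part of (7) and Jensen's inequality give

$$\mathbb E\,\Delta\le k^2+\sqrt{2k\cdot2r}=3k^2.$$

For an integer $s$ with $0\le s<2r$, let $B_s(\omega,a)\subseteq K$ index the cubes that contain a ring site $u$ with $\|f_\omega(u)-a\|\le s$. Given $\omega$, a piece contributes its cube for at most $2s+2\Delta(\omega)+1$ residues $a$. Hence, for uniform $(\omega,a)$,

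$$\frac{\mathbb E|B_s|}{k}\le\frac{\gamma kp}{2r}\cdot\frac{2s+6k^2+1}{kp}\le\gamma\Bigl(\frac sr+\frac4k\Bigr).$$

Let $H_i$ be the minimum of $h_i$ over the nonclients on the ring. A client $i=(A,\omega,a)$ has $H_i>s$ whenever $A\cap B_s(\omega,a)=\emptyset$. By Lemma 3.1(ii) and Jensen's inequality, the proportion of such clients is at least $e^{-\gamma s/r}-o(1)$. Summing over $s=0,\dots,\kappa r-1$ shows that the average of $\min\{H_i,\kappa r\}$ is at least $(\varphi_\kappa(\gamma)-o(1))r$.

If the ring contains no client, then client $i$ pays at least $r+H_i$, and we take $\kappa=2$. In general, a client off the ring pays at least $r+\min\{H_i,r\}$. Every edge at a client has length at least $r$, so the ring contains at most $\gamma kp/r=o(N)$ clients. Taking $\kappa=1$ completes the proof. ∎

**Proposition 4.1.** *Let $q\ge1$, $\kappa\in\{1,2\}$, $\gamma_0>0$, and $\lambda:=-\varphi_\kappa'(\gamma_0)>0$. For every $\eta>0$ and every sufficiently large $M$, there are a metric instance with ratio $M$ (with hub costs if $\kappa=2$), a point $(x^*,y^*)\in R_q$, and a number $L>0$ such that*

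$$cx^*\le(\lambda+\eta)L,\qquad dy^*\le(1+\eta)L,\qquad \mathrm{OPT}\ge\bigl(\lambda\gamma_0+1+\varphi_\kappa(\gamma_0)-\eta\bigr)L.$$

**Proof.** Choose $k$ large, and then $m$. For every sufficiently large $M$, we can choose $w$ so that $N\ge k|F|$ and $Mkp/(rN)$ is within $1/k$ of $\lambda$. Put $L:=rN$. The first two inequalities follow from (10) and (11), and the point lies in $R_q$ by Proposition 3.1.

Since $\varphi_\kappa\le2$, any solution of cost at least $(\lambda\gamma_0+3)L$ satisfies the third bound. If $\kappa=2$, give every client this hub cost and every other vertex hub cost zero. This leaves $dy^*$ unchanged and disposes of the rings that contain a client.

Put $\bar\gamma:=\gamma_0+4/\lambda$. A ring longer than $\bar\gamma kp$ also costs at least $(\lambda\gamma_0+3)L$ when $k$ is large. By Lemma 4.1, any remaining solution, with ring length $\gamma kp$, costs at least

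$$\bigl(\lambda\gamma+1+\varphi_\kappa(\gamma)-o(1)\bigr)L.$$

The convex function $\lambda\gamma+\varphi_\kappa(\gamma)$ attains its minimum at $\gamma_0$. ∎

Let $\rho_\kappa$ be the unique positive solution of $\rho=1+\varphi_\kappa(\rho)$. Numerically, $\rho_1=1.5149\ldots$ and $\rho_2=1.5996\ldots$.

**Proposition 4.2.** *For every fixed $q\ge0$, the integrality gap of $R_q$ is at least $\rho_1$ on metric instances, and at least $\rho_2$ on metric instances with hub costs. Moreover, $\Gamma_q(\varepsilon)\ge1/\varepsilon-1$ for $0<\varepsilon<1$.*

**Proof.** Since $R_1\subseteq R_0$, we may assume that $q\ge1$. Take $\gamma_0=\rho_\kappa$ in Proposition 4.1. As $\eta\to0$, the resulting lower bound on the gap tends to $(\lambda\rho_\kappa+\rho_\kappa)/(\lambda+1)=\rho_\kappa$.

For the last claim, take $\kappa=1$ and define $\gamma_0$ by $\varphi_1(\gamma_0)=\varepsilon$. If $\gamma<\gamma_0$, then (6) fails for small $\eta$. Thus $\Gamma_q(\varepsilon)\ge\gamma_0$. Finally, $e^{-\gamma_0}\le1/(1+\gamma_0)$ implies that $\varepsilon=\varphi_1(\gamma_0)\ge1/(1+\gamma_0)$. ∎

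## 5. ROUNDING ALGORITHM

We now show that the bound on $\Gamma_q$ is asymptotically exact. Fix a metric instance without hub costs and a point $(x,y)\in R_0$. Put

$$X:=lx,\qquad C_i:=\sum_jl_{ij}y_{ij}.$$

For a set $T$ containing $v_1$, let $\tau(T)$ be the length of a shortest closed walk through $T$, and let $l(i,T)$ be the distance from $i$ to $T$. If $|T|\ge3$, then

$$\mathrm{OPT}\le M\tau(T)+\sum_il(i,T).\tag{14}$$

The algorithm has parameters $\eta>0$ and $\theta>3$. Its first step is the usual filtering [8, 13]. The second step reduces the cost of the detours made in the third.

**STEP 1 (Filtering).** Set $T:=\{v_1\}$. Scan the other vertices in nondecreasing order of $C_i$, and add $i$ to $T$ if $l(i,T)>\frac72C_i$. Call the result $T_1$.

**STEP 2 (Centering).** Scan the vertices again in the same order, and add $i$ to $T$ if $\sum_jy_{ij}\,l(j,T)>(1+\eta)C_i$. Call the result $T_2$.

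**STEP 3 (Sampling).** For each edge $e=uv$, put

$$D_e:=\min\{l(u,T_2),l(v,T_2)\},\qquad \lambda_e:=\frac{\theta\,l_e}{2(D_e+l_e)}.$$

Select each edge $e$ independently with probability $1-\exp(-\lambda_ex_e)$, and add both ends of every selected edge. Call the result $T_3$.

**STEP 4 (Completion).** While the set has fewer than three vertices, add the vertex outside it that is nearest to the root.

Each addition in Step 4 increases $\tau$ by at most $X$. Indeed, let $D$ be the distance from the root to its second nearest neighbor. For $0\le s<D$, the ball of radius $s$ around the root has at most two vertices, so its cut has value at least $2$ by (1) and (4). Integration over $s$ gives $X\ge2D$.

We also need a path form of (3). If $i\ne v_1$ and $i\notin S\subseteq V\setminus\{v_1\}$, then

$$x(\delta(S))\ge x(\delta(S\cup\{i\}))-x(\delta(i))\ge2y_i(S).$$

Thus (3) holds whether or not $i\in S$, as noted in [12]. By the max-flow min-cut theorem, each $i\ne v_1$ has a random simple path $\Pi_i$ to the root whose first vertex has distribution $y_i$ and which satisfies

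$$\Pr[e\in\Pi_i]\le x_e/2\quad\text{for every edge } e.\tag{15}$$

Positions on $\Pi_i$ are measured by length from its first vertex.

**Lemma 5.1.** *We have $l(i,T_1)\le\frac72C_i$ for all $i$, and $\tau(T_1)\le\frac72X$. If $|T_1|=2$, then $\tau(T_1)\le\frac73X$.*

**Proof.** The first claim is immediate. Suppose that $|T_1|\ge2$. Let $H$ be the minimum of $lz$ over the vectors $z\ge0$ with $z(\delta(S))\ge2$ for every $S$ that splits $T_1$. If $|T_1|\ge3$, then $H$ equals the subtour bound for the TSP on $T_1$ (Goemans and Bertsimas [5]), and hence $\tau(T_1)\le\frac32H$ (Wolsey [16]). If $|T_1|=2$, then $\tau(T_1)=H$.

Add $2y_{ij}$ to $x_{ij}$ for every $i\in T_1$ and $j\ne i$. By (2) and (3), the resulting vector is feasible for this minimization. Hence $H\le X+2\sum_{i\in T_1}C_i$.

Any two vertices $i,j\in T_1$ satisfy $l_{ij}>\frac74(C_i+C_j)$. Integrating the cut constraints of the balls of radius less than $\frac74C_i$ around each $i\in T_1$ therefore charges every edge at most its length. This gives $H\ge\frac72\sum_{i\in T_1}C_i$. It follows that $H\le X+\frac47H$, that is, $H\le\frac73X$. ∎

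**Lemma 5.2.** *We have $\sum_jy_{ij}\,l(j,T_2)\le(1+\eta)C_i$ for all $i$, and $\tau(T_2)\le\tau(T_1)+O(\eta^{-3})X$.*

**Proof.** Once $i$ is in $T$, the sum is at most $C_i$. This proves the first claim.

Consider the addition of a vertex $i$ in Step 2, and write $C:=C_i$. We have $C>0$, since otherwise $i\in T_1$ and the sum is zero. Let $D(u)$ and $D'(u)$ be the distances from $u$ to $T$ before and after the addition. Since $D(i)\le4C$, the addition increases $\tau$ by at most $8C$. The function $g:=D-D'$ is 2-Lipschitz and takes values in $[0,4C]$. Charge each vertex $u$ the amount

$$\psi(u):=\frac{D(u)}{D(u)+C}-\frac{D'(u)}{D'(u)+C}\ \ge\ \frac{C\,g(u)}{(D(u)+C)^2}.$$

During Step 2, distances to $T$ never increase and $C$ never decreases. The total charge to any vertex is therefore at most $1$.

Let $j$ be the first vertex of $\Pi_i$, and put $G:=g(j)$ and $L:=l_{ij}+6C$. Then $\mathbb E\,G>\eta C$ and $\mathbb E\,L=7C$. The path has length at least $D(j)\ge G$. Its edges that begin at a position at most $G/4$ thus have total length at least $G/4$. The first end $u$ of each such edge satisfies $g(u)\ge G/2$ and $D(u)+C\le L$. By (15),

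$$\frac12\sum_{e=uv}x_el_e\bigl(\psi(u)+\psi(v)\bigr)\ge\frac C8\,\mathbb E\,\frac{G^2}{L^2}.\tag{16}$$

Hölder's inequality and the bound $G\le4C$ give

$$\eta^3C^3\le(\mathbb E\,G)^3\le\mathbb E\Bigl[\frac{G^2}{L^2}\Bigr]\bigl(\mathbb E[G^{1/2}L]\bigr)^2\le196\,C^3\,\mathbb E\,\frac{G^2}{L^2}.$$

The right-hand side of (16) is therefore at least $\eta^3C/1568$. Over all additions, the left-hand sides sum to at most $X$. Hence the values $C$ sum to at most $1568X/\eta^3$. ∎

**Lemma 5.3.** *We have $\mathbb E\,\tau(T_3)\le\tau(T_2)+\theta X$ and, for every $i$,*

$$\mathbb E\,l(i,T_3)\le C_i+\frac1{\theta-3}\sum_jy_{ij}\,l(j,T_2).$$

**Proof.** Edge $e$ is selected with probability at most $\lambda_ex_e$, and it then causes a detour of at most $2(D_e+l_e)$. This proves the first claim.

The second claim is trivial for the root, so let $i\ne v_1$. Write $D(u):=l(u,T_2)$, and let $E_t$ be the set of edges with an end within distance $t$ of $i$. For $t\ge D(i)$, the event $l(i,T_3)>t$ is impossible. For $t<D(i)$, (15) and Jensen's inequality give

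$$\Pr[l(i,T_3)>t]\le\exp\Bigl(-\sum_{e\in E_t}\lambda_ex_e\Bigr)\le\mathbb E\exp\Bigl(-2\sum_{e\in E_t\cap\Pi_i}\lambda_e\Bigr).\tag{17}$$

Fix $\Pi_i$, with first vertex $j$. We integrate the last exponential over $0\le t<D(i)$. The values $t<l_{ij}$ contribute at most $l_{ij}$.

For the other values, write $t=l_{ij}+s$, where $0\le s<D(j)$. The path has length at least $D(j)$, so it has a first vertex with position $s'>s$. Every edge $e$ before this vertex belongs to $E_t$ and satisfies $D_e+l_e\le D(j)+s'$. Hence

$$2\sum_{e\in E_t\cap\Pi_i}\lambda_e\ge\frac{\theta s'}{D(j)+s'}\ge\frac{\theta s}{D(j)+s}.$$

Substitute $b=s/(D(j)+s)$, and note that $(1-b)^{-2}\le e^{3b}$ on $[0,1/2]$. These values of $t$ then contribute at most

$$D(j)\int_0^{1/2}\frac{e^{-\theta b}}{(1-b)^2}\,db\le\frac{D(j)}{\theta-3}.$$

Taking the expectation over $\Pi_i$ completes the proof. ∎

**Proposition 5.1.** *For every $q\ge0$, the integrality gap of $R_q$ on metric instances without hub costs is at most $7/2$. For $0<\varepsilon<1$,*

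$$\frac1\varepsilon-1\ \le\ \Gamma_q(\varepsilon)\ \le\ \Gamma_0(\varepsilon)\ \le\ \frac1\varepsilon+O(\varepsilon^{-3/4}),$$

*where the implied constant is absolute.*

**Proof.** For the gap, apply only Steps 1 and 4. The ring has length at most $2X$, $\frac{10}3X$, or $\frac72X$, according as $T_1$ has one, two, or more vertices. The claim follows from Lemma 5.1 and (14).

For $\Gamma_0$, apply all four steps with $\eta:=\varepsilon^{1/4}$ and $\theta:=3+(1+\eta)/\varepsilon$. By Lemmas 5.1–5.3, the expected assignment cost is at most $(1+\varepsilon)\,dy$, and the expected ring length is at most

$$\bigl(\tfrac72+O(\eta^{-3})+\theta+2\bigr)X=\bigl(1/\varepsilon+O(\varepsilon^{-3/4})\bigr)X.$$

Taking expectations in (14) gives (6). The lower bound is Proposition 4.2. ∎

## 6. CONCLUSIONS

On metric instances, the RSP relaxation has a larger worst-case gap than the standard relaxations of the TSP and of facility location. Complete descriptions of its cycle and location parts do not bring this gap down to $3/2$, even together with all linking inequalities of bounded order. Without hub costs, the connectivity constraints of Labbé et al. already achieve the best possible leading term of $\Gamma_q(\varepsilon)$ for every fixed $q$. Any improvement of that term requires inequalities of unbounded order.

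We have not determined the exact gap, which lies between $1.5149$ and $7/2$ without hub costs. Our examples give no lower bound for planar Euclidean instances or for small ratios $M$, so they are consistent with the small gaps observed in [12].

## APPENDIX

**Proof of Lemma 3.1.** Choose $k^4$ subsets of size $k$ independently and uniformly. Put $s:=\lceil\sqrt k\,\rceil$. Two given sets share at least $s$ elements with probability at most $\binom ksk^{-s}\le1/s!$. Since $k^8/s!\to0$, property (i) holds with probability tending to one.

Let $B\subseteq K$ and $b:=|B|/k$. A random set misses $B$ with probability

$$\prod_{j=0}^{k-1}\max\Bigl\{0,\,1-\frac{|B|}{k^2-j}\Bigr\}\ge\max\Bigl\{0,\,1-\frac b{k-1}\Bigr\}^k.$$

The right-hand side tends to $e^{-b}$. The convergence is uniform on $b\ge0$, because these functions are nonnegative and monotone and the limit is continuous and vanishes at infinity. By Hoeffding's inequality, the observed proportion falls more than $k^{-1/2}$ below its mean with probability at most $e^{-2k^3}$. A union bound over the $2^{k^2}$ sets $B$ gives (ii). ∎

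**Proof of Lemma 3.2.** In this proof, $k$ and $q$ are fixed and $o(1)$ refers to $m\to\infty$.

Partition $J$ according to the values $(\omega\cdot j)_{\omega\in\Omega}$. The classes are the cosets of a subspace and have a common size of at least $m/2^Q$. Choose a class uniformly, and then a uniform ordered list of $p-1$ distinct coordinates in it. Start at a vertex that is $0$ on the listed coordinates and uniformly random elsewhere. Switch the listed coordinates to $1$ in order. Finally, reverse the orientation with probability $1/2$.

For each $\omega\in\Omega$, all steps change $f_\omega$ by the same amount $\pm1$, so this path is $\Omega$-straight. Let $\xi_e^\Omega$ and $\nu_u^\Omega$ be the probabilities that it contains $e$ and $u$. Let $\zeta_u^\Omega$ be the probability that it starts at $u$, which equals the probability that it ends at $u$.

We first show that these numbers depend very little on $\Omega$. Call $u$ *balanced* if

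$$\Bigl|\sum_{j\in J}(-1)^{\omega\cdot j}(2u_j-1)\Bigr|\le m^{2/3}\quad\text{for all }\omega\in J.$$

By Hoeffding's inequality, the proportion of unbalanced vertices is at most $2m\exp(-m^{1/3}/2)=o(1)$. The indicator of a class has the form $\prod_{\omega\in\Omega}\frac12(1\pm(-1)^{\omega\cdot j})$, which is an average of signed characters. A balanced vertex therefore has a proportion $1/2+o(1)$ of ones in every class, uniformly in $\Omega$.

The vertex reached after $s$ switches equals $u$ with probability

$$2^{p-1-m}\Pr[u\text{ is $1$ on the first $s$ listed coordinates and $0$ on the other listed ones}].$$

This is $(1+o(1))2^{-m}$ if $u$ is balanced.

Next, let $e$ be an edge in direction $j$, and let $u$ be its end with $u_j=0$. The $s$th switch traverses $e$ with probability $m^{-1}2^{p-1-m}$ times the probability, given that $j$ is listed in place $s$, that $u$ has the required values on the other $p-2$ listed coordinates. This is $(1+o(1))/(m2^{m-1})$ if $u$ is balanced.

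Both estimates are uniform in $\Omega$. For all vertices and edges, balanced or not, the probabilities are at most $2^p$ times the stated main terms. Write $\operatorname{osc}$ for the maximum minus the minimum over all $\Omega$ with $|\Omega|\le Q$. It follows that

$$\sigma:=\sum_e\operatorname{osc}\xi^\Omega_e+\sum_u\operatorname{osc}\zeta^\Omega_u+\sum_u\operatorname{osc}\nu^\Omega_u=o(1).$$

We now remove the dependence on $\Omega$. For each edge $e$, add to the distribution for $\Omega$ the one-edge path $e$ with weight $\max_{\Omega'}\xi_e^{\Omega'}-\xi_e^\Omega$, divided equally between its two orientations. The weights of the paths starting at $u$ and ending at $u$ are still equal, and they are at most

$$\bar\zeta_u:=\max_{\Omega'}\zeta_u^{\Omega'}+\frac12\sum_{e\ni u}\operatorname{osc}\xi_e^\Omega .$$

Add the one-vertex path $u$ with the weight needed to reach $\bar\zeta_u$. The total weight is now $\mu:=\sum_u\bar\zeta_u$, which lies in $[1,1+\sigma]$ and does not depend on $\Omega$.

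Dividing all weights by $\mu$ defines $\pi_\Omega$, and (i) holds. Property (ii) holds with $\nu_u:=\min_\Omega\nu_u^\Omega/\mu$. Finally, for $\Omega=\{\omega\}$, the numbers $\nu_u^\Omega$ sum to $1$ over the vertices with $f_\omega(u)\equiv a$. The left-hand side of (8) is therefore at least $(1-\sigma)/(1+\sigma)$, which exceeds $1-1/k$ for large $m$. ∎
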